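# A Short Proof of Q-matrix Identifiability for DINA and DINO Models with Two Pure Items per Attribute

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Liu, Xu and Ying (2015) proved that the Q-matrix of a DINA or DINO model with unknown parameters can be estimated consistently, up to the order of its columns. They assume that every attribute profile has positive probability, that every item discriminates, and that every attribute is required by at least three items, two of which require nothing else. We give a short, self-contained proof. When the response probabilities are arranged in a two-way table, slipping and guessing on discriminating items do not change its rank. The ranks we need can therefore be found by counting ideal response patterns, and each entry of Q is read off by comparing two of them. The argument does not use the third item per attribute, and it places no structural condition on competing Q-matrices of the same size.

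KEY WORDS: DINA model, DINO model, identifiability, matrix rank, Q-matrix

## 1 Introduction

A diagnostic classification model explains a subject's answers to $J$ items by $K$ unobserved binary attributes, such as skills or disorders. Two basic examples are the conjunctive DINA model (Junker and Sijtsma, 2001) and the disjunctive DINO model (Templin and Henson, 2006). In both, a binary $J\times K$ matrix $Q$ lists the attributes required by each item. The attributes determine an ideal response to every item, and this response is observed with errors called slipping and guessing.

One would like to learn $Q$ from the responses when neither the error rates nor the attribute distribution is known. The main theorem of Chen et al. (2015), their Theorem 3, says that this is possible under four conditions. All profiles occur, all items discriminate, each attribute is required by at least three items, and each attribute has at least two *pure* items, meaning items that require it alone. Their proof compares two parameter sets through ratios of shifted moments, and it reduces the problem to the case of known guessing parameters solved by Liu et al. (2013).

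This paper gives a direct proof based on one observation. Tabulate the responses to a set of items against the responses to the remaining items. If all items discriminate and the remaining items include a pure item for each attribute, then the rank of the table is the number of ideal response patterns on the set. Applied to sets of $K$ items, this locates a pure item for each attribute. Applied to sets of one or two items, it gives the entries of $Q$. Only elementary linear algebra and Markov's inequality are needed. For completeness we also reprove the companion theorem of Chen et al. on the remaining parameters.

Several later works treat the same problem. Xu and Shang (2018) study general restricted latent class models. Gu and Xu (2021) give necessary and sufficient conditions for the joint identifiability of $Q$ and the DINA parameters. Fang et al. (2019) and Culpepper (2023) rely on the uniqueness theorem of Kruskal (1977), in the manner of Allman et al. (2009). Lin and Xu (2026) develop a theory based on Hasse diagrams. Their Theorem 7 identifies $Q$ in the DINA model from conditions on two blocks of items, which need not be pure, without requiring the other parameters to be identifiable.

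The work closest in method is Gu (2025), which uses ranks of unfolded probability tensors to study general latent bipartite graphs with two pure items per latent variable. The use of such ranks, and the plan of locating pure items first, are found there. Rank tests were used earlier for latent trees (Eriksson, 2005; Ishteva et al., 2013). Gu locates pure items through tables indexed by pairs of items. Under the DINA model the ranks of those tables do not suffice (Remark 2), so we need a different step. In view of Gu (2025) and Lin and Xu (2026), we claim no priority for dropping the third item. Our contribution is the proof.

Section 2 gives the models and the results, and Section 3 compares the argument with earlier ones. The theorems are proved in the appendices.

## 2 The identifiability results

### 2.1 The DINA and the DINO model

A subject has a latent profile $\boldsymbol\alpha\in\{0,1\}^K$ with distribution $\mathbf p=(p_{\boldsymbol\alpha})$ and gives responses $\mathbf R=(R^1,\dots,R^J)\in\{0,1\}^J$. We observe $N$ independent copies of $\mathbf R$. Item $j$ *requires* attribute $k$ if the entry $q_{jk}$ of $Q$ is one.

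Each item has an ideal response $\xi^j=\xi^j(\boldsymbol\alpha)\in\{0,1\}$ and slipping and guessing parameters $s_j,g_j\in[0,1]$. Put $c_j=1-s_j$. Given $\boldsymbol\alpha$, the responses are independent and

$$P(R^j=1\mid\boldsymbol\alpha)=g_j+(c_j-g_j)\,\xi^j. \tag{1}$$

**Example 1 (DINA model)** *The ideal response is one when all required attributes are present:* $\xi^j=\prod_{k:\,q_{jk}=1}\alpha_k$.

**Example 2 (DINO model)** *The ideal response is one when some required attribute is present:* $\xi^j=1-\prod_{k:\,q_{jk}=1}(1-\alpha_k)$.

Zero rows of $Q$ are allowed, an empty product being one.

### 2.2 Definitions and conditions

**Definition 1** *We write $Q\sim Q'$ if the two matrices differ by a permutation of columns. An estimator $\hat Q$ is consistent if $P(\hat Q\sim Q)\to1$ as $N\to\infty$.*

**Definition 2** *An item is pure for attribute $k$ if it requires $k$ and no other attribute. A set of items is complete if it contains a pure item for every attribute.*

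For a set $S$ of items, $S^c$ is its complement, and $\mathbf R^S$ and $\boldsymbol\xi^S$ are the vectors of responses and ideal responses on $S$.

**Definition 3** *The response table of $S$ is the $2^{|S|}\times2^{J-|S|}$ matrix $P_S$ with entries*

$$P_S(\mathbf x,\mathbf y)=P(\mathbf R^S=\mathbf x,\ \mathbf R^{S^c}=\mathbf y).$$

*Its rank is denoted by $\rho(S)$.*

The function $\rho$ depends only on the distribution of $\mathbf R$. We keep the labels that Chen et al. (2015) give to their conditions.

- **A1** $p_{\boldsymbol\alpha}>0$ for every $\boldsymbol\alpha$.
- **A2** $c_j>g_j$ for every $j$.
- **A5** Every attribute is required by three or more items.
- **A6** Every attribute has two or more pure items.

For the Q-matrix, a weaker form of A2 is enough.

- **A2′** $c_j\ne g_j$ for every $j$.

### 2.3 Identifiability of the Q-matrix and the other parameters

The result to be proved is the following.

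**Theorem 1 (Theorem 3, Chen et al. (2015))** *For the DINA model and for the DINO model, there is an estimator of $Q$, not depending on $(\mathbf s,\mathbf g,\mathbf p)$, that is consistent whenever A1, A2, A5 and A6 hold.*

It is contained in part (c) of the next theorem. Part (b) contains the comparison with an arbitrary competing matrix that Chen et al. make in their proof.

**Theorem 2** *Consider a DINA or DINO model satisfying A1, A2′ and A6.*

*(a) Some set $U=\{u_1,\dots,u_K\}$ of $K$ items has $\rho(U)=2^K$. For any such set, the columns of $Q$ can be ordered so that, for all $j$ and $k$,*

$$q_{jk}=1\quad\Longleftrightarrow\quad\rho(\{u_k,j\})<2\rho(\{j\}). \tag{2}$$

*(b) Suppose that a second model of the same type satisfies A2′ and gives the same distribution of $\mathbf R$. Its $J\times K$ matrix $Q'$ and its attribute distribution may be arbitrary. Then $Q'\sim Q$.*

*(c) There is a single estimator $\hat Q$, depending only on the data and $K$, that is consistent for every model satisfying A1, A2′ and A6.*

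Condition A5 is used only for the remaining parameters. The next statement is Theorem 4 of Chen et al., with the role of zero rows made explicit. For a zero row, one of $s_j$ and $g_j$ does not enter the model.

**Theorem 3** *Fix $Q$ satisfying A5 and A6, under either the DINA or the DINO model. Among parameters satisfying A1 and A2, the distribution of $\mathbf R$ determines $\mathbf p$ and all the probabilities (1). In particular, it determines $s_j$ and $g_j$ for every nonzero row $j$ of $Q$.*

Let $\hat Q_{MLE}$ be obtained by maximizing the likelihood over all binary $J\times K$ matrices, all $\mathbf s,\mathbf g\in[0,1]^J$ and all distributions $\mathbf p$. Chen et al. expected the probability of misestimating $Q$ to decay exponentially. When $Q$ has no zero row, this follows from Theorem 2(b) by a standard argument.

**Corollary 1** *Suppose that A1, A2′ and A6 hold and that $Q$ has no zero row. Then there is a $\delta>0$, depending on the true model, such that*

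$$P(\hat Q_{MLE}\nsim Q)\le(N+1)^{2^J}e^{-N\delta}.$$

**Proof of Corollary 1.** Let $P$ and $\hat P$ be the true and empirical distributions of $\mathbf R$, and let $D$ be the Kullback–Leibler divergence. We use Pinsker's inequality $\|P_1-P_2\|_1^2\le2D(P_1\|P_2)$ and the bound $P\{D(\hat P\|P)>t\}\le(N+1)^{2^J}e^{-Nt}$ (Cover and Thomas, 2006, Chapter 11).

Proposition 2 in Appendix B gives $\rho(\{j\})=2$ for every $j$, so no response is independent of the others. Hence every model producing $P$ satisfies A2′. By Theorem 2(b), $P$ lies outside the compact set of distributions produced by matrices $Q'\nsim Q$. Its $\ell_1$ distance from that set therefore exceeds some $\epsilon>0$.

If a distribution $P^*$ in that set maximizes the likelihood, then $D(\hat P\|P^*)\le D(\hat P\|P)$. Thus

$$\epsilon<\|\hat P-P^*\|_1+\|\hat P-P\|_1\le2\sqrt{2D(\hat P\|P)},$$

and we may take $\delta=\epsilon^2/8$. ■

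**Remark 1** *Under A1, A2′ and A6, the number of attributes can also be read from the ranks. Proposition 2 and Theorem 2(a) give $\max_S\rho(S)=2^K$.*

**Remark 2** *The ranks of pairs alone do not determine $Q$. Let $K=3$, let $Q$ have the rows $100$, $010$, $001$, $011$, $101$, $110$, each twice, and let $Q'$ have entries $1-q_{jk}$. Both matrices satisfy A5 and A6, but no item is pure in both.*

*Assume A1 and A2. By Proposition 2, a pair of items with unequal rows has rank 3 if the rows are comparable coordinatewise, and rank 4 otherwise. A pair with equal rows has rank at most 2. Its rank is exactly 2, since its responses are correlated with the response to an outside item with a comparable row. Passing from $Q$ to $Q'$ preserves equality and comparability of rows, so it preserves the rank of every pair.*

## 3 Concluding remarks

The proof of Theorem 1 given here consists of one matrix factorization, two counts of ideal response patterns, and the replacement of probabilities by frequencies. The slipping and guessing parameters drop out at the first step, and the attribute distribution enters only through its support.

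By comparison, the proof of Chen et al. (2015) builds a matrix of moments, proves a shifting identity for it, and distinguishes two cases for the competing matrix. The first case borrows a step from the proof of Proposition 6.4 of Liu et al. (2013). The second identifies all the guessing parameters through a sequence of shifts and then invokes Proposition 6.6 of that paper. None of these steps is needed here.

Unlike the arguments based on Kruskal's theorem, ours uses no uniqueness theorem for tensor decompositions. Relative to Gu (2025), the saving comes from factoring the response table through the ideal responses rather than through the attributes. The outer factors are then square and invertible for every set of items, pure or not, and the rank of the middle factor is found by inspection. The proofs of Gu and Xu (2021), Gu (2025) and Lin and Xu (2026) are in supplements that we have not examined, so our descriptions of these works rest on their main texts.

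The brevity relies on A6 and on each item having only two response probabilities. We do not recover the results of those authors for designs with fewer pure items or for more general models. Our estimator uses tables with $2^J$ cells and is meant to establish consistency, not to replace practical fitting methods.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Chen, Y., Liu, J., Xu, G., and Ying, Z. (2015). Statistical analysis of Q-matrix based diagnostic classification models. *Journal of the American Statistical Association*, 110:850–866.

Chiu, C., Douglas, J., and Li, X. (2009). Cluster analysis for cognitive diagnosis: Theory and applications. *Psychometrika*, 74:633–665.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley, Hoboken, NJ.

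Culpepper, S. A. (2023). A note on weaker conditions for identifying restricted latent class models for binary responses. *Psychometrika*, 88:158–174.

Eriksson, N. (2005). Tree construction using singular value decomposition. In Pachter, L. and Sturmfels, B., editors, *Algebraic Statistics for Computational Biology*. Cambridge University Press.

Fang, G., Liu, J., and Ying, Z. (2019). On the identifiability of diagnostic classification models. *Psychometrika*, 84:19–40.

Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Ishteva, M., Park, H., and Song, L. (2013). Unfolding latent tree structures using 4th order tensors. In *Proceedings of the 30th International Conference on Machine Learning*. arXiv:1210.1258.

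Junker, B. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25:258–272.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138.

Lazarsfeld, P. F. and Henry, N. W. (1968). *Latent Structure Analysis*. Houghton Mifflin, Boston, MA.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., Xu, G., and Ying, Z. (2013). Theory of self-learning Q-matrix. *Bernoulli*, 19:1790–1817.

Templin, J. and Henson, R. (2006). Measurement of psychological disorders using cognitive diagnosis models. *Psychological Methods*, 11:287–305.

Xu, G. and Shang, Z. (2018). Identifying latent structures in restricted latent class models. *Journal of the American Statistical Association*, 113:1284–1295.

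## A Reduction to the DINA model

We use the duality noted by Chen et al. (2015), in the following form.

**Proposition 1** *If $(\boldsymbol\alpha,\mathbf R)$ follows a DINO model, then $(\mathbf 1-\boldsymbol\alpha,\mathbf 1-\mathbf R)$ follows a DINA model with the same $Q$ and with $s_j$ and $g_j$ interchanged.*

Indeed, $1-\xi^j=\prod_{k:\,q_{jk}=1}(1-\alpha_k)$. The probability that $1-R^j=1$ is $1-g_j$ when this product is one, and $s_j$ otherwise.

This substitution preserves all the conditions, and it only permutes the rows and columns of each response table. From now on we consider the DINA model.

## B Proof of Theorems

Let $n(S)$ be the number of values that $\boldsymbol\xi^S$ takes with positive probability. We use two propositions, proved in Appendix C.

**Proposition 2** *In any DINA model, $\rho(S)\le n(S)$. Equality holds if A2′ holds and $S^c$ is complete.*

**Proposition 3** *In any DINA model with $K$ attributes, if a set $U$ of $K$ items has $\rho(U)=2^K$, then A1 holds and $U$ is complete.*

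**Proof of Theorem 2.**

*(a)* A set consisting of one pure item per attribute has $2^K$ ideal response patterns by A1, and its complement is complete by A6. By Proposition 2 its rank is $2^K$.

Now let $U=\{u_1,\dots,u_K\}$ be any set with $\rho(U)=2^K$. By Proposition 3 we can order the attributes so that $\xi^{u_k}=\alpha_k$. Fix $j$ and $k$. The complement of $\{j\}$ is complete by A6, so $\rho(\{j\})=n(\{j\})$.

Suppose that $q_{jk}=1$. Then $\xi^j$ takes both values, at $\boldsymbol\alpha=\mathbf 0$ and $\boldsymbol\alpha=\mathbf 1$, while $(\xi^{u_k},\xi^j)=(0,1)$ is impossible. Hence

$$\rho(\{u_k,j\})\le n(\{u_k,j\})\le3<4=2\rho(\{j\}).$$

Suppose that $q_{jk}=0$. Changing $\alpha_k$ leaves $\xi^j$ unchanged, so by A1 each value of $\xi^j$ occurs together with both values of $\xi^{u_k}$. The items $u_k$ and $j$ are not pure for the same attribute, so the complement of the pair is complete by A6. Hence

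$$\rho(\{u_k,j\})=n(\{u_k,j\})=2n(\{j\})=2\rho(\{j\}).$$

This proves (2).

*(b)* Choose disjoint sets $U$ and $V$, each consisting of one pure item per attribute under $Q$. As shown above, $\rho(U)=\rho(V)=2^K$. The second model has the same ranks, so by Proposition 3 it satisfies A1, and both $U$ and $V$ are complete under $Q'$. Thus it satisfies A6 as well. Part (a) now applies to both models with the same set $U$, and (2) gives $Q'\sim Q$.

*(c)* Let $\hat P_S$ be the table of observed relative frequencies, and let $\|\cdot\|$ be the Euclidean norm on the entries of a matrix. Define $\hat\rho(S)$ as the smallest rank of a matrix within distance $N^{-1/4}$ of $\hat P_S$. Take the lexicographically first set $U$ of $K$ items with $\hat\rho(U)=2^K$, and define $\hat Q$ by (2) with $\hat\rho$ in place of $\rho$. If there is no such set, put $\hat Q=0$.

The error $\Delta=\|\hat P_S-P_S\|$ does not depend on $S$, and

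$$E\Delta^2=\frac1N\sum_{\mathbf r}P(\mathbf R=\mathbf r)\{1-P(\mathbf R=\mathbf r)\}\le\frac1N.$$

By Markov's inequality, $\Delta\le N^{-1/4}$ with probability at least $1-N^{-1/2}$. On this event $\hat\rho(S)\le\rho(S)$ for all $S$.

A nonzero minor stays nonzero under small perturbations. So for all large $N$ and every $S$, each matrix within $2N^{-1/4}$ of $P_S$ has rank at least $\rho(S)$. For such $N$ we have $\hat\rho=\rho$ on the same event, and then $\hat Q\sim Q$ by part (a). This proves (c), and with it Theorem 1. ■

**Proof of Theorem 3.** The first step is the classical moment solution of a two-class model with three items (Lazarsfeld and Henry, 1968). Fix $k$, let $u$ and $v$ be two pure items for $k$, and let $w$ be a third item requiring $k$. Since $u$ and $v$ are pure, the three responses are independent given $\alpha_k$.

Put $\pi=P(\alpha_k=1)\in(0,1)$ and $\mu_j=ER^j$. For $j\in\{u,v,w\}$,

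$$E(R^j-\mu_j\mid\alpha_k)=d_j(\alpha_k-\pi),\qquad d_j=(c_j-g_j)P(\xi^j=1\mid\alpha_k=1)>0.$$

The mixed central moments of the three responses are therefore

$$m_{ij}=d_id_j\,\pi(1-\pi)>0\quad(i\ne j),\qquad m_{uvw}=d_ud_vd_w\,\pi(1-\pi)(1-2\pi).$$

The numbers $c_u-\mu_u=d_u(1-\pi)$ and $g_u-\mu_u=-d_u\pi$ have sum $m_{uvw}/m_{vw}$ and product $-m_{uv}m_{uw}/m_{vw}$. They are thus the positive and the negative root of

$$m_{vw}\,t^2-m_{uvw}\,t-m_{uv}m_{uw}=0.$$

So the distribution of $\mathbf R$ determines $c_u$ and $g_u$ for every pure item $u$.

Let $U$ consist of one pure item per attribute, listed so that $\boldsymbol\xi^U=\boldsymbol\alpha$. The matrix with entries $P(\mathbf R^U=\mathbf x\mid\boldsymbol\alpha)$ is now determined. It is the invertible matrix $M_U$ of (3) below. The distribution of $\mathbf R^U$ is $M_U\mathbf p$, which determines $\mathbf p$. For $j\notin U$,

$$\big(P(\mathbf R^U=\mathbf x,\ R^j=1)\big)_{\mathbf x}=M_U\,\big(p_{\boldsymbol\alpha}P(R^j=1\mid\boldsymbol\alpha)\big)_{\boldsymbol\alpha}.$$

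By A1 this determines $P(R^j=1\mid\boldsymbol\alpha)$ for all $\boldsymbol\alpha$. If row $j$ is nonzero, the values at $\boldsymbol\alpha=\mathbf 1$ and $\boldsymbol\alpha=\mathbf 0$ are $c_j$ and $g_j$. ■

## C Proof of Propositions

**Proof of Proposition 2.** Put

$$M_j=\begin{pmatrix}1-g_j&1-c_j\\ g_j&c_j\end{pmatrix},\qquad M_S=\bigotimes_{j\in S}M_j, \tag{3}$$

where the rows and columns of $M_j$ are indexed by $0,1$ and $M_\emptyset=(1)$. By (1) and conditional independence,

$$P(\mathbf R=\mathbf r)=\sum_{\mathbf z\in\{0,1\}^J}P(\boldsymbol\xi=\mathbf z)\prod_{j=1}^JM_j(r_j,z_j).$$

In matrix form this reads

$$P_S=M_S\,\Pi_S\,M_{S^c}^\top,\qquad\text{where }\ \Pi_S(\mathbf x,\mathbf y)=P(\boldsymbol\xi^S=\mathbf x,\ \boldsymbol\xi^{S^c}=\mathbf y).$$

The matrix $\Pi_S$ has $n(S)$ nonzero rows, so $\rho(S)\le n(S)$.

Under A2′ we have $\det M_j=c_j-g_j\ne0$. Both Kronecker products are then invertible, and $\rho(S)=\operatorname{rank}\Pi_S$. If $S^c$ is complete, then $\boldsymbol\xi^{S^c}$ determines $\boldsymbol\alpha$ and hence $\boldsymbol\xi^S$. Each column of $\Pi_S$ therefore has at most one nonzero entry, so its $n(S)$ nonzero rows are linearly independent. ■

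**Proof of Proposition 3.** This is a counting version of the fact that only complete sets separate all profiles (Chiu et al., 2009). By Proposition 2, $\boldsymbol\xi^U$ takes all $2^K$ values with positive probability. There are only $2^K$ profiles, so each has positive probability and $\boldsymbol\alpha\mapsto\boldsymbol\xi^U$ is a bijection of $\{0,1\}^K$.

Consequently, each item $j\in U$ has $\xi^j=1$ on exactly $2^{K-1}$ profiles. An item requiring $m$ attributes has $\xi^j=1$ on $2^{K-m}$ profiles, so every item in $U$ is pure. No two of them are pure for the same attribute, since their ideal responses would then always agree. Hence $U$ is complete. ■
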